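# A GLOBAL METHOD FOR QUADRATIC DC PROGRAMS WITH GAUSSIAN JOINT CHANCE CONSTRAINTS: POLYNOMIAL-TIME APPROXIMATION AT FIXED SIGNAL-TO-NOISE RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an arbitrary indefinite quadratic function over a ball, subject to a joint chance constraint of level at least 3/4. The decision enters each of the $m$ constraints through a linear map with independent isotropic Gaussian noise. The constraints may be any convex functions of these outputs and of a shared log-concave vector. We give a Monte Carlo method that reaches the global optimal value, to any prescribed accuracy, while exceeding the allowed risk and radius by a factor of at most $1+\delta$. For fixed $\delta$ and fixed signal-to-noise ratio $\kappa$, it uses polynomially many real operations, samples and constraint tests. Without additive noise, a lower bound on the norm of a minimizer is needed, and it enters logarithmically. Convexity of the constraints can be dropped if each has $O(\log m)$ arguments and there is no shared vector. For linear constraints the exponent of $m$ is $O(\kappa^2/\delta^2)$, and under the randomized Gap-ETH the order $\kappa^2$ cannot be improved.

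## 1. Introduction

This paper concerns the global solution of

$$
\text{(P)}\qquad
\begin{aligned}
\text{minimize}\quad & f(x)=x^TQx+a^Tx\\
\text{subject to}\quad & \Pr\{c_1(Y_1(x),\zeta)\le 0,\dots,c_m(Y_m(x),\zeta)\le 0\}\ge\alpha,\\
& \|x\|\le R,
\end{aligned}
$$

where $x\in\mathbb R^n$ and $Q$ is any symmetric matrix, so that $f$ is a DC (difference of convex) function. The outputs are

$$
Y_i(x)=(A_i+\sigma W_i)x+\sigma_0g_i\in\mathbb R^k .
$$

The matrices $A_i$ and the numbers $\sigma,\sigma_0\ge0$ are known. The entries of all $W_i$ and $g_i$ are independent standard normal variables, and $\zeta$ is a random vector independent of them.

Taking $k=1$ and $\sigma_0=0$ gives the constraint $\Pr\{\Xi x\le b\}\ge\alpha$ with a Gaussian technology matrix. Correlated right-hand sides can be placed in $\zeta$. Larger $k$ gives conic and matrix inequalities. The case $m=1$, $A_1=I$, $\sigma=0$ asks that a decision implemented with error lie in a given set.

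Put $\eta=1-\alpha$, and let the *risk* $p(x)$ be the probability that some constraint fails. The vectors $Y_i(x)$ are independent with laws $N(A_ix,\rho(\|x\|)^2I)$, where $\rho(r)=(\sigma_0^2+\sigma^2r^2)^{1/2}$. The *signal-to-noise ratio* is

$$
\kappa=\max\Big\{1,\ \max_i\frac{R\,\|A_i\|}{\rho(R)}\Big\},
$$

with $\|A_i\|$ the operator norm. For $\Pr\{\Xi x\le b\}\ge\alpha$, the inner maximum is the largest ratio of mean to standard deviation of any $(\Xi x)_i$.

Convex safe approximations of chance constraints [17] are conservative. Hong, Yang and Zhang [9] reduced this conservatism with a DC approximation, solved through a sequence of convex programs. Xiao, Gu, Zhang and Zhang [22] extended the approach to DC objectives and tested it on an indefinite quadratic program with a Gaussian matrix. Their approximation theory concerns global minimizers, but their algorithm only seeks stationary points, and they note that the optimum of that test problem is unknown. Recent DC methods [13, 21] are also local. Bomze, De Vicente and Küçükyavuz [2] treat a nonconvex quadratic problem with a chance-constrained objective by mixed-integer programming.

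There is good reason to expect no more than local results. Without uncertainty, minimizing $f$ over a ball with $m$ linear constraints is NP-hard, although it is polynomial for fixed $m$ [1, 10]. For symmetric constraints, semidefinite relaxation gives a factor $O(\log m)$ [16].

We show that noise of fixed relative size makes global approximation tractable. For $\alpha\ge3/4$, Theorem 3.3 gives a point that reaches the optimal value to any accuracy, has risk at most $(1+\delta)\eta$, and has norm at most $(1+\delta)R$. Up to a polynomial factor, the work is

- $(m/(\delta\eta))^{O(\kappa^4/\delta^3)}$ for convex $c_i$, log-concave $\zeta$ and any $k$;
- $(2^km/(\delta\eta))^{O(\kappa^2/\delta^2)}$ in the same setting, and also for arbitrary measurable $c_i$ when $\zeta$ is absent.

No assumption is made on the rank, inertia or conditioning of $Q$. If $\sigma_0=0$, the method needs a lower bound on the norm of a minimizer. For symmetric convex constraints with purely multiplicative noise and no $\zeta$, Corollary 3.4 gives an exactly feasible point with small relative error. Theorem 4.1 shows, under the randomized Gap-ETH, that the exponent $\kappa^2$ is necessary and that polynomial time is lost when the rows have different covariances. We know of no published polynomial bound for (P) with indefinite $Q$ and growing $m$, even for linear constraints.

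The idea is as follows. We enumerate a coarse grid in the lowest few eigendirections of $Q$ and solve a relaxation at each grid point. The gap in the objective is then closed by a random step. This step can be as long as $x$ itself. However, it is spread over so many directions that it is hidden by the noise, and the risk hardly changes.

Section 2 constructs the relaxations and analyzes the random step. Section 3 presents the method and its complexity. Lower bounds are proved in Section 4, and Section 5 concludes.

## 2. Approximation of Problem (P)

The first assumption holds throughout Sections 2 and 3.

**Assumption 2.1.** We have $n\ge3$ and $\eta,\delta\in(0,1/4]$, and the $c_i$ are Borel functions. A number $r_0\in[0,R)$ with $\rho(r_0)>0$ is given.

The method competes with feasible points of norm at least $r_0$. If $\sigma_0>0$, one can take $r_0=0$. We also use one of the following two assumptions.

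**Assumption 2.2.** Each $c_i$ is jointly convex, and $\zeta$ is absent or has a log-concave density.

**Assumption 2.3.** The vector $\zeta$ is absent.

Fix the parameters

$$
\ell=\lceil 21/\delta\rceil,\qquad \theta=1/\ell,\qquad L=\lceil\log(m\ell/\eta)\rceil,\qquad \tau=\frac{\theta\eta}{4\kappa\sqrt{mk}},
$$

$$
d=\big\lceil\min\{41\kappa^4L\ell^3,\ 18\kappa^2\ell^2(k+L)\}\big\rceil .
$$

Then $\theta\le1/84$ and $me^{-L}\le\theta\eta$. Whichever term attains the minimum,

$$
d\ge18\kappa^2L\ell^2,\qquad d^2\ge41\kappa^4L\ell^3\min\{k,d\}. \tag{1}
$$

### 2.1. Stability of the risk

Let $p(x,s)$ be the risk when each $Y_i(x)$ is replaced by $A_ix+sg_i$. Thus $p(x)=p(x,\rho(\|x\|))$. Below, $0<r\le R$ and $s=\rho(r)$. Since $r/\rho(r)$ is nondecreasing, we have $\|A_i\|/s\le\kappa/r$.

**Lemma 2.4.** *If $|s'/s-1|\le1/2$, then*

$$
|p(x',s')-p(x,s)|\le\kappa\sqrt m\,\frac{\|x'-x\|}{2r}+\sqrt{mk}\,|s'/s-1| .
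$$

**Proof.** For $|t|\le1/2$, the Kullback–Leibler divergence of $N(\mu',(1+t)^2I_N)$ from $N(\mu,I_N)$ is

$$
\tfrac12\|\mu'-\mu\|^2+\tfrac N2\big(2t+t^2-2\log(1+t)\big)\le\tfrac12\|\mu'-\mu\|^2+\tfrac32Nt^2 .
$$

By Pinsker's inequality, the total variation distance is at most $\|\mu'-\mu\|/2+\sqrt N|t|$. Apply this to the stacked outputs divided by $s$, with $N=mk$. ∎

The next lemma deals with steps that are long but random.

**Lemma 2.5.** *Let $S\subset\mathbb R^k$ be a Borel set, and put $\pi(\mu)=\Pr\{\mu+g\in S\}$ with $g$ standard normal. Let $B$ be a matrix with $k$ rows, let $M=B^TB$, and let $\varepsilon$ be a vector of independent uniform signs. If $q\ge2$ is an integer with $q\ell\|M\|\le1/2$, then*

$$
\big(\mathbb E\,\pi(\mu+B\varepsilon)^\ell\big)^{1/\ell}\le\exp\big(q\ell\|M\|_F^2/2\big)\,\pi(\mu)^{1-1/q}.
$$

**Proof.** Translate $S$ so that $\mu=0$. We first prove the statement with $1$ in place of $\ell$. The density of $g+B\varepsilon$ relative to that of $g$ is

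$$
D(y)=\mathbb E_\varepsilon\exp\big(y^TB\varepsilon-\|B\varepsilon\|^2/2\big).
$$

Hölder's inequality gives $\mathbb E\pi(B\varepsilon)\le(\mathbb ED(g)^q)^{1/q}\pi(0)^{1-1/q}$. With independent copies $\varepsilon^1,\dots,\varepsilon^q$, integration over $g$ gives

$$
\mathbb ED(g)^q=\mathbb E\exp\Big(\sum_{u<v}(\varepsilon^u)^TM\varepsilon^v\Big).
$$

The exponent is affine in each $\varepsilon^u$, and $\cosh t\le e^{t^2/2}$. Hence replacing the $\varepsilon^u$ one at a time by standard normal vectors can only increase the expectation.

The $q\times q$ matrix with zero diagonal and all other entries one has the eigenvalue $q-1$ once and the eigenvalue $-1$ with multiplicity $q-1$. Therefore

$$
\mathbb ED(g)^q\le\prod_\lambda\big(1-(q-1)\lambda\big)^{-1/2}(1+\lambda)^{-(q-1)/2},
$$

where $\lambda$ runs over the eigenvalues of $M$. On $[0,1/2]$ we have $-\log(1-t)\le t+t^2$ and $-\log(1+t)\le-t+t^2/2$. The linear terms cancel, so each factor is at most $e^{q^2\lambda^2/2}$. This proves the first case.

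For general $\ell$, apply that case to $S^\ell\subset\mathbb R^{k\ell}$ and to $\ell$ stacked copies of $B$. This replaces $\pi$ by $\pi^\ell$ and $M$ by $\ell M$. Taking $\ell$-th roots finishes the proof. ∎

To combine the constraints we use two inequalities, valid for $\pi_i,\pi_i'\in[0,1]$:

$$
\begin{aligned}
\prod_i(1-\pi_i)-\prod_i(1-\pi_i')&\le\sum_i[\pi_i'-\pi_i]_+\prod_{l\ne i}(1-\pi_l),\\
\sum_i\pi_i\prod_{l\ne i}(1-\pi_l)&\le1-\prod_i(1-\pi_i).
\end{aligned}\tag{2}
$$

For the first, replace $\pi_i'$ by $\max\{\pi_i,\pi_i'\}$ and telescope. The second compares the probabilities that exactly one, and at least one, of several independent events occurs.

**Lemma 2.6.** *Let $U$ have $n$ rows and at most $d$ columns, with $\|U\|\le3r/\sqrt d$. Then for every $x$,*

$$
\mathbb E\,p(x+U\varepsilon,s)\le(1+8\theta)\,p(x,s)+2\theta\eta .
$$

**Proof.** Condition on $\zeta$. Let $\pi_i$ and $\pi_i'$ be the probabilities that constraint $i$ fails at $x$ and at $x+U\varepsilon$, with noise level $s$. Put $\bar\pi_i=\max\{\pi_i,e^{-L}\}$.

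Apply Lemma 2.5 with $B=A_iU/s$ and $q=L\ell$. Here $\|M\|\le9\kappa^2/d$, and $M$ has rank at most $\min\{k,d\}$. By (1), $q\ell\|M\|\le1/2$ and $q\ell\|M\|_F^2/2\le\theta$. Since $\bar\pi_i^{-1/q}\le e^\theta$, we obtain $\mathbb E(\pi_i'/\bar\pi_i)^\ell\le e^2$.

For $t\ge0$ we have $[t-1]_+\le t^\ell/\ell$. Consequently

$$
\mathbb E[\pi_i'-\pi_i]_+\le e^2\theta\bar\pi_i+e^{-L}\le8\theta\pi_i+2e^{-L}.
$$

Given $\zeta$ and $\varepsilon$, the constraints are independent. Insert the last bound into (2), use $me^{-L}\le\theta\eta$, and average over $\zeta$. ∎

### 2.2. Relaxation and rounding

After a rotation, which preserves the model, we may write

$$
f(x)=\sum_j\lambda_jx_j^2+a^Tx,\qquad\lambda_1\le\dots\le\lambda_n .
$$

Put $d'=\min\{d,n\}$. Call $[r_-,r]\subset[r_0,R]$ a *shell* if $r_-<r$ and $\rho(r)\le(1+\tau)\rho(r_-)$. For a shell define the mesh sizes

$$
h_1=h_2=\tau r,\qquad h_j=r/\sqrt d\quad(3\le j\le d').
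$$

For $y\in\mathbb R^{d'}$, let $\mathcal F$ be the convex set of all $(x,w)\in\mathbb R^{2n}$ satisfying

$$
\begin{aligned}
&x_j^2\le w_j\quad(j\le n),\qquad\quad w_j\le y_j^2+2y_j(x_j-y_j)+h_j^2\quad(j\le d'),\\
&r_-^2\le\textstyle\sum_jw_j\le(1+\tau)^2r^2 .
\end{aligned}\tag{3}
$$

The second group consists of the DC constraints $w_j-x_j^2\le h_j^2$, linearized at $y$. When we work under Assumption 2.3, we also choose $x^0\in\mathbb R^n$ and include in $\mathcal F$ the constraints

$$
\|A_i(x-x^0)\|\le s\sqrt\theta/2\qquad(i\le m). \tag{4}
$$

The subproblem is

$$
\text{(CP)}\qquad
\begin{aligned}
\text{minimize}\quad&\varphi(x,w)=\textstyle\sum_j\lambda_jw_j+a^Tx\\
\text{subject to}\quad&(x,w)\in\mathcal F,\quad p(x,s)\le(1+\theta)\eta .
\end{aligned}
$$

Under Assumption 2.2 this is a convex program. Under either assumption, the next lemma supplies cutting planes for it. Put $P_0=1$ and

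$$
P_j(x)=\Pr\{c_i(A_ix+sg_i,\zeta)\le0\text{ for all }i\le j\}.
$$

These functions are smooth, because they are Gaussian convolutions.

**Lemma 2.7.** *Let $p(z,s)\le(1+\theta)\eta$. Suppose that Assumption 2.2 holds, or that Assumption 2.3 holds and both $x$ and $z$ satisfy (4). Then for $1\le j\le m$ we have $P_j(x)>0$ and*

$$
\nabla P_j(x)^T(z-x)\ge P_j(x)\log\frac{1-(1+3\theta)\eta}{P_j(x)} .
$$

**Proof.** Positivity follows from $P_j(z)>0$ and the equivalence of nondegenerate Gaussian laws. Under Assumption 2.2, $P_j$ is log-concave, since marginals of log-concave functions are log-concave [19]. The claim then follows from $P_j(z)\ge1-(1+\theta)\eta$.

Under Assumption 2.3, let $\pi_i(x)$ be the failure probability of constraint $i$. Unless $\pi_i\equiv0$, the function

$$
\log\pi_i(x)+\|A_ix\|^2/(2s^2)
$$

is the logarithm of a Laplace transform, and so is convex. By (4), $\|A_i(z-x)\|^2\le\theta s^2$. Since $e^{\theta/2}\le1+\theta$, we obtain

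$$
(1+\theta)\pi_i(z)\ge\pi_i(x)+\nabla\pi_i(x)^T(z-x),
$$

which also holds if $\pi_i\equiv0$. Put $u_i=1-\pi_i(x)$ and $v_i=1-(1+\theta)\pi_i(z)>0$. Then

$$
\nabla\log P_j(x)^T(z-x)\ge\sum_{i\le j}\Big(\frac{v_i}{u_i}-1\Big)\ge\log\frac{\prod_{i\le j}v_i}{P_j(x)} .
$$

By (2), $\prod_{i\le m}v_i\ge1-(1+\theta)p(z,s)\ge1-(1+3\theta)\eta$. ∎

The following theorem converts a point of the relaxation into a decision, with no loss in the objective.

**Theorem 2.8.** *From any $(x,w)\in\mathcal F$ one can construct points $\hat x(\varepsilon)$, indexed by $\varepsilon\in\{\pm1\}^{d'-2}$, such that*

$$
f(\hat x(\varepsilon))\le\varphi(x,w)\quad\text{and}\quad\|\hat x(\varepsilon)\|\le(1+3\tau)r\quad\text{for every }\varepsilon,
$$

$$
\mathbb E\,p(\hat x(\varepsilon))\le(1+8\theta)\,p(x,s)+4\theta\eta .
$$

**Proof.** Put $v_j=w_j-x_j^2\ge0$. Then $\varphi(x,w)=f(x)+\sum_j\lambda_jv_j$, and (3) gives $v_j\le h_j^2$ for $j\le d'$.

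*The first two coordinates.* Let $x'=x\pm\sqrt{v_1}\,e_1\pm\sqrt{v_2}\,e_2$, with each sign opposite to that of the corresponding partial derivative of $f$ at $x$. Then

$$
f(x')\le f(x)+\lambda_1v_1+\lambda_2v_2,\qquad\|x'-x\|\le\sqrt2\,\tau r .
$$

*The remaining coordinates.* Let $V=\sum_{j>d'}v_j\le2r^2$. This is zero unless $d'=d$. For $3\le j\le d'$ put $v_j'=v_j+V/(d'-2)$. Since the eigenvalues are nondecreasing,

$$
v_j'\le5r^2/d,\qquad\sum_{j=3}^{d'}v_j'=\sum_{j\ge3}v_j,\qquad\sum_{j=3}^{d'}\lambda_jv_j'\le\sum_{j\ge3}\lambda_jv_j .
$$

Choose a subspace of $\operatorname{span}\{e_1,\dots,e_{d'}\}$ of dimension $d'-2$ that is orthogonal to both $x'$ and $\nabla f(x')$. Let $e_3',\dots,e_{d'}'$ be an orthonormal eigenbasis of the compression of $Q$ to this subspace, with eigenvalues $\lambda_3'\le\dots\le\lambda_{d'}'$. Cauchy's interlacing theorem gives $\lambda_j'\le\lambda_j$. Define

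$$
\hat x(\varepsilon)=x'+U\varepsilon,\qquad U\varepsilon=\sum_{j=3}^{d'}\varepsilon_j\sqrt{v_j'}\;e_j' .
$$

*Objective and norm.* By orthogonality, for every $\varepsilon$,

$$
f(\hat x)=f(x')+\sum_{j=3}^{d'}\lambda_j'v_j'\le\varphi(x,w),\qquad\|\hat x\|^2=\|x'\|^2+\sum_{j\ge3}v_j .
$$

Put $t=(\sum_{j\ge3}v_j)^{1/2}$. The vectors $(x',t,0)$ and $(x,t,\sqrt{v_1+v_2})$ have norms $\|\hat x\|$ and $(\sum_jw_j)^{1/2}$, and their distance is at most $2\tau r$. Hence

$$
r_--2\tau r\le\|\hat x\|\le(1+3\tau)r .
$$

The function $\rho$ is nondecreasing and $\sigma$-Lipschitz, and $\sigma r\le s$. It follows that $|\rho(\|\hat x\|)/s-1|\le3\tau$.

*Risk.* Lemma 2.4 gives

$$
p(x',s)\le p(x,s)+\theta\eta/4,\qquad p(\hat x)\le p(\hat x,s)+3\theta\eta/4 .
$$

Since $\|U\|\le\sqrt5\,r/\sqrt d$, Lemma 2.6 applies at $x'$. The three estimates together give the claim. ∎

## 3. A global method for Problem (P)

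We count real arithmetic operations and treat a symmetric eigendecomposition as a polynomial-cost operation. Drawing a normal variable, drawing $\zeta$, and testing whether $c_i(y,\zeta)\le0$ each count as one operation. Fix an accuracy $\omega>0$. The symbol $\Pi$ denotes a polynomial of absolute degree in

$$
n,\qquad k,\qquad\log\frac{2\rho(R)}{\rho(r_0)},\qquad\log\Big(2+\frac{\|Q\|R^2+\|a\|R}{\omega}\Big).
$$

**Algorithm 1 (Multistart convex approximation with random rounding)**

**Step 0.** Diagonalize $Q$. Cover $[r_0,R]$ by at most $1+2\tau^{-1}\log(\rho(R)/\rho(r_0))$ shells.

**Step 1.** For each shell, list the points $y=(h_j\nu_j)_{j\le d'}$ with integers $\nu_j$ satisfying

$$
|\nu_1|,|\nu_2|\le1+1/\tau,\qquad\sum_{j\ge3}|\nu_j|\le2d .
$$

Under Assumption 2.3, also draw $\lceil10e^{1/(2t_0^2)}\rceil$ independent points $x^0\sim N(0,t_0^2r^2I)$, where

$$
t_0=\frac{\sqrt\theta}{4\kappa(\sqrt k+\sqrt{2L})}.
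$$

**Step 2.** For every combination of these choices, run the procedure of Lemma 3.2 on (CP). If it returns a point, form all the candidates $\hat x(\varepsilon)$ of Theorem 2.8.

**Step 3.** Estimate the risk of every candidate within $\theta\eta$ from fresh samples. Among candidates whose estimate is at most $(1+20\theta)\eta$, return one with the least value of $f$.

**Remark 1.** Several ingredients come from earlier work.

- Linearizing a DC constraint is the basic step of [9, 22]. Here it is done once at each of many points.
- Vavasis [20] places a grid on the whole negative eigenspace, at a cost exponential in its dimension. Our $d$ does not depend on $Q$.
- Jeyakumar and Li [12] obtain an exact relaxation when the lowest eigenvalue has multiplicity greater than the rank of the constraints. There is then an eigendirection that the constraints do not see. Lemma 2.6 is a statistical substitute for that condition. Random signs in an eigenbasis appear in [16].
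- The likelihood-ratio computation in Lemma 2.5 is a higher-moment form of Ingster's method for testing problems [11]. The random choice of $x^0$ follows the proof of the dual Sudakov inequality [14].
- A similar exchange of dimension for a margin parameter is known in the proper learning of halfspaces [5].

Fix a feasible point $x^*$ of (P) with $\|x^*\|\ge r_0$. Call a subproblem *good* if its shell contains $\|x^*\|$ and $|x_j^*-y_j|\le h_j/2$ for $j\le d'$. Under Assumption 2.3 we also require $\|A_i(x^*-x^0)\|\le s\sqrt\theta/4$ for all $i$.

**Lemma 3.1.** *Step 1 lists $O(\tau^{-2}16^d)$ points $y$ per shell. With probability at least $0.99$, some subproblem is good.*

**Proof.** The number of vectors in $\mathbb Z^d$ with $\ell_1$-norm at most $2d$ is at most $2^d\binom{3d}{d}\le16^d$.

Take a shell containing $\|x^*\|$, and let $\nu_j$ be an integer nearest to $x_j^*/h_j$. By the Cauchy–Schwarz inequality, $\sum_{j\ge3}|\nu_j|\le d+d/2$. So the corresponding $y$ is listed.

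Under Assumption 2.3, consider the symmetric set $S=\{v:\max_i\|A_iv\|\le s\sqrt\theta/4\}$. For a standard normal $g\in\mathbb R^n$, Gaussian concentration gives

$$
\Pr\big\{\|A_ig\|>\|A_i\|(\sqrt k+\sqrt{2L})\big\}\le e^{-L}.
$$

Hence $\Pr\{x^0\in S\}\ge1/2$. By symmetry of $S$,

$$
\Pr\{x^0\in x^*+S\}=e^{-\|x^*\|^2/(2t_0^2r^2)}\,\mathbb E\Big[1_S(x^0)\cosh\frac{(x^*)^Tx^0}{t_0^2r^2}\Big]\ge\tfrac12e^{-1/(2t_0^2)}.
$$

All draws miss $x^*+S$ with probability at most $e^{-5}<0.01$. ∎

**Lemma 3.2.** *Under Assumption 2.2 or 2.3, there is a procedure that uses $e^{O(\kappa^2)}(m/(\delta\eta))^{O(1)}\Pi$ operations and returns either nothing or a point of $\mathcal F$. On a good subproblem, with probability at least $0.96$, it returns $(x,w)$ with*

$$
p(x,s)\le(1+6\theta)\eta,\qquad\varphi(x,w)\le f(x^*)+\omega .
$$

**Proof.** We run the central-cut ellipsoid method [7] in the variables $(x/r,w/r^2)$, starting from the ball of radius $4$. If the current center $(x,w)$ is outside $\mathcal F$, we cut with a violated constraint. Otherwise $\|x\|\le2r$, and we estimate $P_1(x),\dots,P_m(x)$ within $\theta\eta$.

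If all estimates are at least $1-(1+5\theta)\eta$, then $p(x,s)\le(1+6\theta)\eta$. We record the center and cut with the objective.

Otherwise, let $j$ be the first index with a smaller estimate. Then

$$
P_j(x)\le1-(1+4\theta)\eta,\qquad P_{j-1}(x)\ge1-(1+6\theta)\eta .
$$

Let $(z,w')$ be any feasible point of (CP). Give the outputs $i<j$ the means $A_ix$, and give output $j$ the mean $A_jz$. By the union bound, the first $j$ constraints then hold with probability at least $1-(2+7\theta)\eta\ge1/4$. The likelihood ratio of this law to the law defining $P_j(x)$ has second moment $\exp(\|A_j(z-x)\|^2/s^2)\le e^{16\kappa^2}$. The Cauchy–Schwarz inequality gives $P_j(x)\ge e^{-16\kappa^2}/16$.

Since $\log(u/v)\ge u-v$ for $0<v\le u\le1$, Lemma 2.7 now yields

$$
\nabla P_j(x)^T(z-x)\ge\chi:=\theta\eta\,e^{-16\kappa^2}/16 .
$$

An estimate $\hat g$ of $\nabla P_j(x)$ with error at most $\chi/(8r)$ therefore satisfies $\hat g^T(z-x)>0$ for all such $z$. We cut with $\hat g$, or stop if $\hat g=0$. To estimate the gradient we use

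$$
\nabla P_j(x)=\mathbb E\Big[1\{c_i(A_ix+sg_i,\zeta)\le0,\ i\le j\}\ \frac1s\sum_{i\le j}A_i^Tg_i\Big].
$$

The integrand has second moment at most $mk\kappa^2/r^2$.

It remains to bound the number of iterations. In a good subproblem, Lemma 2.4 gives $p(x^*,s)\le(1+\theta/4)\eta$. Consider the set

$$
\mathcal W=\{(z,w):\ |z_j-x_j^*|\le\beta r,\ \ 3\beta r^2\le w_j-z_j^2\le4\beta r^2\ \text{ for all }j\},
$$

with $0<\beta\le1$. Its volume in the scaled variables is $(2\beta^2)^n$. On $\mathcal W$,

$$
(x_j^*)^2\le w_j\le(x_j^*)^2+7\beta r^2,
$$

and, for $j\le d'$,

$$
w_j-2y_jz_j+y_j^2\le4\beta r^2+(h_j/2+\beta r)^2 .
$$

Together with Lemma 2.4, these bounds show that for a small $\beta$, depending only on the data, all points of $\mathcal W$ are feasible for (CP) and have $\varphi\le f(x^*)+\omega$. It suffices to take $1/\beta$ polynomial in $n$, $d$, $1/\tau$ and $1+(\|Q\|R^2+\|a\|R)/\omega$.

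After $O(n^2\log(2/\beta))$ iterations, the ellipsoid has smaller volume than $\mathcal W$. So some point of $\mathcal W$ has been cut off, and only an objective cut can have done this. The best recorded center therefore has $\varphi\le f(x^*)+\omega$.

By Chebyshev's inequality, the stated number of samples makes all estimates accurate with probability at least $0.96$. ∎

We can now state the main result.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, together with Assumption 2.2 or 2.3. Let $x^*$ be any feasible point of (P) with $\|x^*\|\ge r_0$. With probability at least $0.9$, Algorithm 1 returns a point $\hat x$ with*

$$
f(\hat x)\le f(x^*)+\omega,\qquad p(\hat x)\le(1+\delta)\eta,\qquad\|\hat x\|\le(1+\delta)R .
$$

*The number of operations is at most*

$$
\Big(\frac{2^km}{\delta\eta}\Big)^{O(\kappa^2/\delta^2)}\Pi .
$$

*Under Assumption 2.2 it is also at most*

$$
\Big(\frac{m}{\delta\eta}\Big)^{O(\kappa^4/\delta^3)}\Pi .
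$$

**Proof.** By Lemmas 3.1 and 3.2, with probability at least $0.95$ some subproblem returns a point with $p(x,s)\le(1+6\theta)\eta$ and $\varphi\le f(x^*)+\omega$. By Theorem 2.8, all candidates formed from it have $f\le f(x^*)+\omega$. At least one of them has risk at most

$$
(1+8\theta)(1+6\theta)\eta+4\theta\eta\le(1+19\theta)\eta .
$$

Suppose there are $N$ candidates. By Hoeffding's inequality, $O((\theta\eta)^{-2}\log(2N))$ samples per candidate make all estimates in Step 3 accurate with probability at least $0.95$. The candidate just found then passes the test. Every candidate that passes has risk at most $(1+21\theta)\eta\le(1+\delta)\eta$. The norm bound holds for all candidates.

Each subproblem gives at most $2^d$ candidates. Under Assumption 2.2 the total work is therefore $2^{O(d)}\Pi$, because $2^{O(d)}$ absorbs $e^{O(\kappa^2)}$ and all fixed powers of $m/(\delta\eta)$. Under Assumption 2.3, the points $x^0$ contribute a further factor $e^{O(\kappa^2\ell(k+L))}$. Both bounds follow from the definition of $d$. ∎

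Running the method with $\eta/(1+\delta)$ in place of $\eta$ gives a point that satisfies the original chance constraint. That point competes with every $x^*$ as above whose risk is at most $\eta/(1+\delta)$. For symmetric constraints we can compete with the original optimum and still violate nothing.

**Corollary 3.4.** *In Theorem 3.3, suppose that $\sigma_0=0$, that $\zeta$ is absent, and that each $c_i$ is convex and even. With the same work and probability, one obtains a feasible point $\bar x$ of (P) with*

$$
f(\bar x)\le(1+2\delta)^{-2}\big(f(x^*)+\omega\big).
$$

Here the origin is feasible, so the optimal value is nonpositive and the bound is a relative error guarantee.

**Proof.** We use the following inequality of Guédon [8]. If $Y$ has a log-concave law, $K$ is a symmetric convex set and $t\ge1$, then

$$
\Pr\{Y\notin tK\}\le\Pr\{Y\notin K\}^{(1+t)/2}.
$$

Take $t=1+2\delta$ and $\bar x=\pm\hat x/t$, with the sign chosen so that $a^T\bar x\le0$. Then $\|\bar x\|\le R$ and $f(\bar x)\le t^{-2}f(\hat x)$. The outputs are linear in $x$, and $(1+\delta)\eta<1/e$. Hence

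$$
p(\bar x)\le p(\hat x)^{1+\delta}\le(1+\delta)\eta\,e^{-\delta}\le\eta .\qquad∎
$$

## 4. Lower bounds

The randomized Gap Exponential Time Hypothesis (Gap-ETH) [6, 15] states that satisfiable 3-CNF formulas with linearly many clauses cannot be distinguished, in subexponential randomized time, from formulas in which a constant fraction of the clauses must fail. The standard gadget reductions to Max-Cut have linear size [18]. We use the hypothesis in the resulting form:

> There are constants $\gamma\in(0,1)$ and $c>0$ such that no randomized algorithm running in time $O(2^{c|E|})$ estimates, within $\gamma$, the largest fraction of edges in a cut of a multigraph with edge set $E$.

### 4.1. Linear constraints

Consider (P) with $R=2$ and the constraint

$$
\Pr\{\xi_i^Tx\le b,\ i\le m\}\ge0.9,
$$

where the rows $\xi_i$ are independent and Gaussian. Say that an algorithm *solves an instance weakly* if, with probability at least $2/3$, it returns $x$ with $\|x\|\le3$, $p(x)\le1/2$, and $f(x)$ at most $\gamma/2$ above the optimal value. In this subsection, time is measured in the Turing model, and each number in the data has $O(\log n)$ bits.

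**Theorem 4.1.** *Under the randomized Gap-ETH there are constants $c_0,\kappa_0>0$ with the following properties.*

*(i) For each integer $\kappa\ge\kappa_0$, no algorithm weakly solves all instances with $\xi_i\sim N(a_i,I)$ and $\|a_i\|\le\kappa$ in time $O((mn)^{c_0\kappa^2})$.*

*(ii) No algorithm weakly solves all instances with $\xi_i\sim N(0,\Sigma_i)$ and $I\preceq\Sigma_i\preceq3I$ in time $O((mn)^{c_0\log(mn)})$.*

**Proof.** Take a large multigraph with maximum cut fraction $\mu\ge1/2$. Use $n=2|E|$ coordinates, one for each end of each edge. For $y\in\mathbb R^n$, let $\bar y_v$ be the average of the coordinates at the vertex $v$. Put

$$
C(y)=\frac1{4|E|}\sum_{uv\in E}(\bar y_u-\bar y_v)^2,\qquad|y|_{\rm av}=\frac{\|y\|}{\sqrt n}.
$$

Then $0\le C(y)\le|y|_{\rm av}^2$. The maximum of $C$ on $[-1,1]^n$ is $\mu$, and it is attained at a sign vector $y^*$.

Let $K=300$ and $\Lambda=\lceil204K/\gamma^2\rceil$. With $T$ specified below, put

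$$
M=\frac{\gamma T^2}{16K},\qquad F(x)=M\|x\|^2+C(\sqrt n\,x).
$$

Each instance has $2n$ types of rows, with $N$ independent rows of each type.

- For (i), let $T=\Lambda\sqrt n/\kappa$. The types are $N(\pm\kappa e_j,I)$. Put $b=T+\Lambda/T$ and $f=-F$.
- For (ii), let $T^2=\Lambda\sqrt n$ and add a coordinate $x_0$. The types are centered, with covariances $2I\pm(e_0e_j^T+e_je_0^T)$. Put $b=T(4+2/\sqrt n)^{1/2}$ and $f=-F(x)+9(M+1)T^4(x_0-1)^2$.

Let $\bar\Phi$ be the standard normal tail. For large $n$ we can choose $N$ so that $m=2nN$ satisfies $1/20\le m\bar\Phi(T)\le1/10$. Then $n<m\le e^{T^2}$.

*A feasible point.* Take $x=y^*/\sqrt n$, with $x_0=1$ in (ii). Each row fails with probability at most $\bar\Phi(T)$. So this point is feasible, and the optimal value is at most $-M-\mu$. Every weak solution therefore satisfies

$$
F(x)\ge M+\mu-\gamma/2\ge M. \tag{5}
$$

*Weak solutions lie close to the cube.* Take a weak solution and put $y=\sqrt n\,x$ and $r=\|x\|=|y|_{\rm av}$. Let $\bar\Phi(t_j)$ be the larger failure probability of the two types with index $j$. Since $p\le1/2$ and the rows are independent, $t_j\ge0$ and $N\sum_j\bar\Phi(t_j)\le1$. Hence the average of $\bar\Phi(t_j)/\bar\Phi(T)$ is at most $40$.

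The function $e^{t^2/2}\bar\Phi(t)$ is decreasing, so $\bar\Phi(t_j)/\bar\Phi(T)\ge[T^2-t_j^2]_+^2/8$. Therefore

$$
\big|\big([T^2-t_j^2]_+\big)_j\big|_{\rm av}\le18. \tag{6}
$$

In (i), put $\psi=T^2(r-1)$. Here $t_j=(b-\kappa|x_j|)/r$, and so

$$
\psi+\Lambda(|y_j|-1)=rT(T-t_j)\le3[T^2-t_j^2]_+ .
$$

In (ii), put $\psi=T^2(r^2-1)$. From $f<0$ and $F\le9(M+1)$ we get $|x_0-1|\le T^{-2}$. The larger variance of the two types with index $j$ is

$$
v_j=2x_0^2+2r^2+2x_0|x_j|\le27 .
$$

It differs from its value at $x_0=1$ by at most $12/T^2$. Since $T^2v_j-b^2=v_j(T^2-t_j^2)$, we obtain

$$
\psi+\Lambda(|y_j|-1)\le6+14[T^2-t_j^2]_+ .
$$

In both cases, (6) gives

$$
\big|\big([\psi+\Lambda(|y_j|-1)]_+\big)_j\big|_{\rm av}\le K. \tag{7}
$$

The slack in $K$ allows the data to be rounded to $O(\log n)$ bits, with $b$ rounded upward.

If $r\ge1$, then (7) and the triangle inequality give $1\le[1-\psi/\Lambda]_++K/\Lambda$, so $\psi\le K$. Since $r\le3$, we always have $r^2\le1+4K/T^2$. This means

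$$
Mr^2\le M+\gamma/4 .
$$

By (5), $(M+1)r^2\ge M$. Hence $\psi\ge-T^2/M=-16K/\gamma$. By (7), the distance from $y$ to $[-1,1]^n$ in the norm $|\cdot|_{\rm av}$ is at most

$$
(K+16K/\gamma)/\Lambda\le\gamma/12 .
$$

Thus $C(y)\le(\sqrt\mu+\gamma/12)^2\le\mu+\gamma/4$. Together with (5), this shows that $F(x)-M$ estimates $\mu$ within $\gamma/2$.

*Running time.* In (i), $\log m\le\Lambda^2n/\kappa^2$. In (ii), $\log^2m\le\Lambda^2n$. In both cases the supposed algorithm runs in time $e^{O(c_0\Lambda^2n)}$. Writing down the instance takes time polynomial in $m$. For small $c_0$ and large $\kappa_0$, the total is $O(2^{c|E|})$, contrary to the hypothesis. ∎

### 4.2. Other restrictions

**Remark 2 (the objective).** Theorem 3.3 does not extend to all DC objectives unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With one standard normal row, the feasible set can be made the unit ball, and raising the risk by a factor $1+\delta$ raises the radius by a factor $1+O(\delta)$. The maximum of $\|Bx\|_1$ on that ball is $\max_{y\in\{\pm1\}^n}\|B^Ty\|$. This equals $\sqrt\mu$ when $\|B^Ty\|^2=C(y)$. An extension to $f=-\|Bx\|_1$ would therefore give an approximation scheme for Max-Cut. The same holds for quadratic $f$ with deterministic box constraints, since the chance constraint may be inactive. In particular, the box constraints in the test problem of [22] are not covered.

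**Remark 3 (the noise).** A fixed feasibility tolerance cannot replace the noise. This is seen from a standard example in the estimation of radii [3]. Let $S$ be the convex hull of the ball of radius $1/4$ and a uniformly random unit vector $v$. Suppose we seek a point of norm at least $3/4$ within distance $1/4$ of $S$. Such a point satisfies $v^Tx>\|x\|/4$, and so does any membership query that distinguishes $S$ from the small ball. For fixed $x$ this event has probability at most $e^{-n/32}$. So exponentially many tests are needed. Under the hypotheses of Theorem 3.3, with $\kappa$ and $\delta$ fixed, polynomially many tests suffice for every convex set.

## 5. Conclusions

At a fixed signal-to-noise ratio, a joint chance-constrained program with isotropic Gaussian noise, convex constraints and an arbitrary quadratic objective admits a polynomial-time global approximation scheme. The price is an arbitrarily small fixed relative increase in risk and radius. For linear constraints the exponent has order $\kappa^2$, which is optimal under the randomized Gap-ETH. Under the same hypothesis, polynomial time is impossible once the row covariances may differ by a constant factor.

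The constants in Algorithm 1 are far too large for direct use, and we report no numerical experiments. For convex constraints with many arguments, we do not know the correct exponent between $\kappa^2$ and $\kappa^4$. It is also open whether the step of Theorem 2.8 can help local methods [4, 9, 22] leave poor stationary points in practice.
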